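\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bO}{\mathbf{O}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Sum Rates for Decentralized Estimation in Tree-Structured Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $d$ sensors observes one coordinate of a tree-structured Gaussian graphical model (GGM), possibly in noise, and a fusion center must reproduce every coordinate within a prescribed mean squared error. How much communication is needed? This is the quadratic Gaussian multiterminal source coding problem. It was solved for two sensors in 2008. For more sensors with several distortion constraints, exact answers have been limited to special cases.

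We determine the minimum sum rate of every Gauss--Markov chain, for any number of sensors, any correlations and any distortions. The Berger--Tung scheme attains it, and its parameters solve one log-determinant program. For an arbitrary tree, observed with arbitrary non-identical Gaussian noise, we prove that the same scheme is optimal whenever its best parameter choice leaves no sensor idle. The converses hold at every block length and for randomized encoders, so they also give the minimum number of channel uses over Gaussian, erasure and binary symmetric links. As an application, we obtain the exact limiting rate of a dense sensor network observing an Ornstein--Uhlenbeck field.
\end{abstract}

\begin{IEEEkeywords}
Tree-structured Gaussian graphical model, decentralized estimation, multiterminal source coding, Berger--Tung bound, noisy data set.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

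\IEEEPARstart{I}{n} a vertically distributed data set, each sensor holds one coordinate of every sample. The sensors do not talk to each other. They report to a fusion center (FC) over links that are noisy and costly to use. The FC has two tasks: to learn the model behind the data, and to use that model to estimate the data. Learning a tree to a given reliability is a one-time cost, whereas estimation must be paid for with every new sample. This paper determines that recurring cost.

\subsection{Motivation and Literature Review}

Tavassolipour \emph{et al.} \cite{Tavass} study an FC that receives quantized data from a tree-structured GGM and runs the Chow--Liu algorithm \cite{Chow}. Hussain \cite{Hussain}, which is our starting point, places Gaussian, erasure and binary symmetric channels between the sensors and the FC. Sample complexities for tree recovery from noisy and from clean data are given in \cite{Nikolakakis} and \cite{WangGao}. The decentralized studies analyze particular transmission schemes. They lead to a basic question: \textbf{over all schemes, what is the least communication that delivers tree-structured Gaussian data to the FC with a given accuracy?}

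The question goes back to Berger \cite{Berger} and Tung \cite{Tung}, who proposed that each sensor quantize its data and send a hash of the result. The difficulty lies in the converse. For two sensors, Oohama \cite{Oohama97} settled the case of one distortion constraint, and Wagner, Tavildar and Viswanath \cite{WTV} settled the general case by finding the sum rate. Other proofs were given by Wang, Chen and Wu \cite{WCW} and by Courtade \cite{Courtade}.

For more sensors, the known results are of two kinds. The first kind has a \emph{single} distortion constraint. It includes the CEO problem \cite{Oohama05,PTR} and its extension to Gaussian trees by Tavildar, Viswanath and Wagner \cite{TVW}. The second kind allows a constraint on every coordinate, but requires the covariance and the distortions to satisfy a matching condition. Examples are exchangeable, positively correlated sources with equal distortions, and sufficiently small distortions \cite{WTV,WCW,YZX,Oohama14}. The work closest to ours is that of Bilgen and Wagner \cite{BW}. They give a computable outer bound for Gauss--Markov trees and find numerically that it often meets the Berger--Tung bound. To our knowledge, the sum rate for all distortions had not been determined even for a chain of three sensors.

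\subsection{Our Contributions}
\begin{itemize}
\item \textbf{For Gauss--Markov Chains:} Theorem \ref{thm:chain} gives the minimum sum rate with no restriction on the length, the correlations or the distortions. The main new tool is Lemma \ref{lem:innov}, which shows that a code can change the correlation between certain estimation errors only by losing entropy.
\item \textbf{For General Trees with Noisy Data:} Theorem \ref{thm:tree} shows that the Berger--Tung sum rate is optimal on every tree, with any observation noise variances, whenever the best Berger--Tung scheme uses all the sensors. Corollaries \ref{cor:needed} and \ref{cor:closed} give explicit ranges of distortions and a closed formula.
\item \textbf{For Noisy Channels:} In both settings, Theorem \ref{thm:channel} gives the minimum number of channel uses over all joint source--channel codes.
\end{itemize}

Two ideas are borrowed. Auxiliary Gaussian observations that make the sources conditionally independent appear in \cite{WA,WTV,WCW,YZX}. Lemma \ref{lem:edge} is a restatement of Courtade's strong entropy power inequality, which he applied to two sensors \cite{Courtade}.

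\subsection{Paper Organization and Notations}
Section \ref{sec:prelim} states the problem. Sections \ref{sec:chain}, \ref{sec:tree} and \ref{sec:channel} treat chains, general trees and noisy channels. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

Logarithms are natural. Bold letters denote random vectors in $\mathbb{R}^n$, where $n$ is the block length. For side information $Q$ we write
\begin{gather*}
\langle\bA,\bB\rangle=\tfrac1n\Ex[\bA^T\bB],\qquad \|\bA\|^2=\langle\bA,\bA\rangle,\\
\mmse(\bA|Q)=\|\bA-\Ex[\bA|Q]\|^2,\qquad \EP(\bA|Q)=\tfrac{1}{2\pi e}\,e^{2h(\bA|Q)/n}.
\end{gather*}
The principal submatrix of $C$ on a set $A$ is $C_A$. We put $[i,j]=\{i,\dots,j\}$, which is empty if $j<i$, and write $u\sim v$ for adjacent vertices.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Gaussian Graphical Models (GGMs)}
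Let $T$ be a tree on a set $V$ of $d\ge2$ vertices. Let $X\sim\mathcal N(0,\Sigma)$, where the off-diagonal entries of $\Theta=\Sigma^{-1}$ are nonzero exactly on the edges of $T$. After changing the signs of some coordinates, we may assume that $\theta_{uv}:=-\Theta_{uv}>0$ on every edge.

We use the following standard facts. Let $P$ be positive definite with the same off-diagonal entries as $\Theta$, and let $K=P^{-1}$. Under $K$, the correlation of two vertices is the product of the edge correlations $\rho_{uv}\in(0,1)$ along the path between them. Moreover,
\begin{equation}\label{eq:tree}
\theta_{uv}\sqrt{K_{uu}K_{vv}}=\frac{\rho_{uv}}{1-\rho_{uv}^2},\qquad
P_{vv}K_{vv}=1+\sum_{u\sim v}\frac{\rho_{uv}^2}{1-\rho_{uv}^2},
\end{equation}
and $\det K=\prod_vK_{vv}\prod_{uv}(1-\rho_{uv}^2)$. Sums and products over $uv$ run over edges.

\subsection{Problem Statement}
Sensor $v$ observes $Y_v=X_v+N_v$. The noises $N_v\sim\mathcal N(0,\sigma_v^2)$ are independent of each other and of $X$, and $\sigma_v=0$ is allowed. Let $\bX_v$ and $\bY_v$ collect $n$ independent samples.

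A \emph{code} produces a message $W_v$ from $\bY_v$ by an arbitrary Markov kernel, independently across sensors. We write $W=(W_v)_{v\in V}$ and always assume $I(\bY;W)<\infty$. The \emph{distortion} at $v$ is $\mmse(\bX_v|W)$. The code may depend on the model, so our lower bounds also apply when the model has to be learned. Fix finite targets $D=(D_v)_{v\in V}$ with $D_v>\Var(X_v|Y)$.

\begin{definition}[Minimum sum rate]
$R(D)$ is the infimum of the numbers $R$ such that, for every $\epsilon>0$, some code with finite message sets $\mathcal W_v$ has $\frac1n\sum_v\log|\mathcal W_v|\le R+\epsilon$ and distortion at most $D_v+\epsilon$ at every $v$.
\end{definition}

Since $\sum_v\log|\mathcal W_v|\ge I(\bY;W)$, a converse only needs to bound $I(\bY;W)$ from below.

\subsection{Berger--Tung Scheme}
Let $\Lambda$ be a diagonal matrix with entries $\Lambda_v\ge0$. Put $U_v=\sqrt{\Lambda_v}\,Y_v+Z_v$ with independent standard Gaussian $Z_v$, and
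\[
R_\Lambda=I(Y;U),\qquad D_v(\Lambda)=\Var(X_v|U).
\]
Quantization followed by binning achieves these distortions with sum rate $R_\Lambda$ \cite{Berger,Tung,WCW}. Hence
\begin{equation}\label{eq:BT}
R(D)\le R_{\rm BT}(D):=\min\{R_\Lambda:\ \Lambda\ge0,\ D_v(\Lambda)\le D_v\text{ for all }v\in V\}.
\end{equation}
The minimum is attained, because the feasible set is nonempty and closed and $R_\Lambda\to\infty$ as $\max_v\Lambda_v\to\infty$. Sensor $v$ is \emph{active} if $\Lambda_v>0$ and \emph{idle} otherwise.

\subsection{Related Inequalities}
Let $\bA$ have finite second moments and finite $h(\bA|Q)$. We use the maximum entropy bound $\EP(\bA|Q)\le\mmse(\bA|Q)$ and three published results. In each of them, $\bZ$ is independent of $(\bA,Q)$.

\subsubsection{I-MMSE Formula \cite{GSV}} If $\bZ\sim\mathcal N(0,I_n)$, then
\begin{equation}\label{eq:immse}
\int_0^a\mmse(\bA\,|\,\sqrt s\bA+\bZ,Q)\,ds=\log\EP(\sqrt a\bA+\bZ\,|\,Q).
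\end{equation}

\subsubsection{Stam's Inequality \cite{Stam,DCT}} If $\bZ\sim\mathcal N(0,tI_n)$ and $\bB=\bA+\bZ/t$, then the score of $\bB$ given $Q$ is $-\Ex[\bZ|\bB,Q]$, and
\begin{equation}\label{eq:stam}
1/\EP(\bB|Q)\le\|\Ex[\bZ|\bB,Q]\|^2 .
\end{equation}
Here $h(\bA|Q)$ need not be finite.

\subsubsection{Strong Entropy Power Inequality \cite{Courtade}} Let $\bZ\sim\mathcal N(0,tI_n)$ and $\bB=\bA+\bZ$. If $Q'$ is conditionally independent of $\bA$ given $(\bB,Q)$, then
\begin{equation}\label{eq:sepi}
\EP(\bB|Q)\,e^{-\frac2nI(\bA;Q'|Q)}\ \ge\ \EP(\bA|Q)\,e^{-\frac2nI(\bB;Q'|Q)}+t .
\end{equation}

\subsection{Comparing a Code with a Berger--Tung Scheme}\label{sec:compare}
For each $v$ with $\sigma_v>0$, attach to $v$ a new leaf carrying $Y_v$. The result is a tree-structured GGM on a vertex set $V^+\supseteq V$, for which we keep the symbols $X$, $\Theta$ and $\theta$. A vertex of $V^+$ is \emph{observed} if it carries some $Y_v$, and \emph{hidden} otherwise. We index messages and the entries of $\Lambda$ by the observed vertices, and set $\Lambda_v=0$ at hidden vertices.

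Fix a code. Because the mutual information is finite, each kernel has a density $k_v(w_v|x_v)$ with respect to the law of $W_v$. The density of $\bX$ given $W=w$ is proportional to
\begin{equation}\label{eq:post}
\prod_{uv}e^{\theta_{uv}x_u^Tx_v}\prod_{v\in V^+}e^{-\Theta_{vv}|x_v|^2/2}\prod_{v\text{ observed}}k_v(w_v|x_v).
\end{equation}
Thus \textbf{the posterior is Markov on the same tree, and the code cannot change its edge factors.}

Now fix any $\Lambda\ge0$. The covariance of $X$ given $U$ is $(\Theta+\Lambda)^{-1}$. Rescale the coordinates, and $\Theta$ and $\Lambda$ with them, so that this covariance is a correlation matrix $C$, with edge correlations $\rho_{uv}$. By \eqref{eq:tree}, $\theta_{uv}=\rho_{uv}/(1-\rho_{uv}^2)$. Define
\begin{gather*}
\bE_v=\bX_v-\Ex[\bX_v|W],\qquad \Gamma_{uv}=\langle\bE_u,\bE_v\rangle,\qquad \delta_v=\Gamma_{vv}-1,\\
h_A=\tfrac1nh(\bX_A|W)-\tfrac12\log\det(2\pi eC_A)\qquad(A\subseteq V^+).
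\end{gather*}
For $v\in V$, the number $1+\delta_v$ is the distortion of the code divided by $D_v(\Lambda)$. The finite number $h_A$ is the excess of its posterior entropy over that of the Berger--Tung scheme. We have
\begin{equation}\label{eq:basic}
\tfrac1nI(\bY;W)=R_\Lambda-h_{V^+},\qquad h_v\le\tfrac12\log(1+\delta_v)\le\tfrac12\delta_v ,
\end{equation}
and the Markov property gives
\begin{equation}\label{eq:bethe}
h_{V^+}=\sum_{uv}h_{uv}-\sum_{v}(\deg v-1)h_v .
\end{equation}

Both converses consist of finding weights $\lambda_v\ge0$, depending only on the model and on $\Lambda$, such that every code satisfies
\begin{equation}\label{eq:goal}
\tfrac1nI(\bY;W)\ \ge\ R_\Lambda-\tfrac12\sum_{v\in V}\lambda_v\delta_v .
\end{equation}
Suppose in addition that $\Lambda$ is feasible in \eqref{eq:BT} and that $D_v(\Lambda)=D_v$ whenever $\lambda_v>0$. A code with distortions at most $D_v+\epsilon$ then has $\lambda_v\delta_v\le\lambda_v\epsilon/D_v$. Letting $\epsilon\to0$ gives $R(D)=R_{\rm BT}(D)=R_\Lambda$.

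\section{Decentralized Estimation on Gauss--Markov Chains}\label{sec:chain}
In this section $T$ is the path $1,2,\dots,d$ and all $\sigma_v=0$. Fix a code and $\Lambda\ge0$, and write $\rho_k=\rho_{k-1,k}$.

\subsection{Correlation of Innovations}
\begin{lem}[Entropy deficit]\label{lem:deficit}
Let $\bF$ have finite second moments and finite $h(\bF|Q)$. Let $\bZ\sim\mathcal N(0,I_n)$ be independent of $(\bF,Q)$, and put
\[
f(s)=\big\|\Ex[\bF-\sqrt s\bZ\mid\sqrt s\bF+\bZ,\,Q]\big\|.
\]
Then $f$ is nondecreasing, and
\[
\int_0^\infty\frac{f(s)^2}{(1+s)^2}\,ds\ \le\ \|\bF\|^2-1-\log\EP(\bF|Q).
\]
\end{lem}
\begin{proof}
This is a form of the mismatched estimation formula \cite{Verdu}. A short derivation is in Appendix \ref{app:deficit}.
\end{proof}

The forward and backward innovations on the edge $(k-1,k)$ are
\[
\bF_k=\frac{\bE_k-\rho_k\bE_{k-1}}{\sqrt{1-\rho_k^2}},\qquad
\bB_k=\frac{\bE_{k-1}-\rho_k\bE_k}{\sqrt{1-\rho_k^2}} .
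\]
Apply Lemma \ref{lem:deficit} to $\bF_k$ with $Q=(\bX_{k-1},W)$ and to $\bB_k$ with $Q=(\bX_k,W)$. The right-hand sides are the nonnegative \emph{deficits}
\begin{equation}\label{eq:deficits}
\varphi_k=\|\bF_k\|^2-1-2(h_{[k-1,k]}-h_{k-1}),\qquad
\beta_k=\|\bB_k\|^2-1-2(h_{[k-1,k]}-h_k).
\end{equation}
For $k\le l$ put
\[
H_{kl}=\langle\bB_k,\bF_l\rangle+\rho_k\,\mathbf 1\{k=l\}.
\]
A direct computation shows that $H_{kl}=0$ when $\Gamma=C$.

\begin{lem}[Correlation of innovations]\label{lem:innov}
For every code and all $k\le l$, we have $|H_{kl}|\le\sqrt{\beta_k\varphi_l}$.
\end{lem}
\begin{proof}
See Appendix \ref{app:innov}.
\end{proof}

\begin{rem}
This is the step that uses decentralization. An encoder that sees all coordinates can make the posterior correlations different from those in $C$ at an entropy cost that is quadratic in the change. Lemma \ref{lem:innov} says that separate encoders pay a cost that is linear in $H_{kl}$.
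\end{rem}

\subsection{Segments of Idle Sensors}
A competing code is free to use the sensors that $\Lambda$ leaves idle. The next lemma bounds the entropy of an entire idle segment, whatever those sensors send.

\begin{lem}[Segment inequality]\label{lem:segment}
Let $u<v$, and suppose that $\Lambda_k=0$ for $u<k<v$. Then every code satisfies
\[
h_{[u,v]}-\frac{h_u+h_v}{2}\ \le\ \frac{1-C_{uv}^2}{1+C_{uv}^2}\cdot\frac{\delta_u+\delta_v}{4}.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:segment}.
\end{proof}

\subsection{Minimum Sum Rate}
\begin{thm}[Sum rate of a Gauss--Markov chain]\label{thm:chain}
Let $T$ be a path with any number of vertices, let all $\sigma_v=0$, and let the $D_v>0$ be arbitrary. Let $\Lambda^*$ maximize the concave function
\begin{equation}\label{eq:program}
\log\det(\Theta+\Lambda)-\sum_vD_v\Lambda_v
\end{equation}
over diagonal $\Lambda\ge0$. Then
\[
R(D)=R_{\rm BT}(D)=\tfrac12\log\det(I+\Sigma\Lambda^*).
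\]
\end{thm}

\begin{proof}
The function \eqref{eq:program} tends to $-\infty$ as $\max_v\Lambda_v\to\infty$, so a maximizer exists. Its derivative in $\Lambda_v$ is $D_v(\Lambda)-D_v$. Hence $D_v(\Lambda^*)\le D_v$ for all $v$, with equality at the active sensors. Also $R_{\Lambda^*}=\frac12\log\det(I+\Sigma\Lambda^*)$. By Section \ref{sec:compare}, it remains to prove \eqref{eq:goal} for $\Lambda=\Lambda^*$ with weights supported on the active sensors.

This is trivial if $\Lambda^*=0$. Otherwise let $v_1<\dots<v_J$ be the active sensors. For $k>v_J$, the variable $X_k$ is independent of $U$ given $X_{k-1}$. Therefore
\[
\tfrac1nh(\bX_k|\bX_{k-1},W)\le h(X_k|X_{k-1})=h(X_k|X_{k-1},U),
\]
that is, $h_{[k-1,k]}\le h_{k-1}$. The same argument applies to the left of $v_1$. By the Markov property of the posterior,
\[
h_V\le h_{[v_1,v_J]}=\frac{h_{v_1}+h_{v_J}}2+\sum_{j=1}^{J-1}\Big(h_{[v_j,v_{j+1}]}-\frac{h_{v_j}+h_{v_{j+1}}}2\Big).
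\]
Put $c_0=c_J=1$ and $c_j=(1-C_{v_jv_{j+1}}^2)/(1+C_{v_jv_{j+1}}^2)$ for $0<j<J$. Lemma \ref{lem:segment} and \eqref{eq:basic} give
\[
h_V\le\tfrac14\sum_{j=1}^J(c_{j-1}+c_j)\,\delta_{v_j}.
\]
This is \eqref{eq:goal} with $\lambda_{v_j}=(c_{j-1}+c_j)/2$.
\end{proof}

\begin{rem}
Any $\Lambda\ge0$ maximizes \eqref{eq:program} for $D=D(\Lambda)$. So on a chain, \emph{every} Gaussian Berger--Tung scheme has the smallest possible sum rate for the distortions that it achieves. For $d=2$, Theorem \ref{thm:chain} is the sum-rate theorem of \cite{WTV}, which the proof does not use.
\end{rem}

\section{Decentralized Estimation on General Trees from Noisy Data}\label{sec:tree}
Now $T$ and the noise variances are arbitrary. Fix a code and $\Lambda\ge0$, and work on the extended tree of Section \ref{sec:compare}. Put $s_{uv}=\rho_{uv}^2/(1-\rho_{uv}^2)$, and define
\begin{equation}\label{eq:tx}
t_{uv}=(1+s_{uv})(h_u+h_v)-(1+2s_{uv})h_{uv},\qquad
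g_v=\sum_{u\sim v}s_{uv}(h_{uv}-h_v)-h_v .
\end{equation}

\subsection{Local Inequalities}
\begin{lem}[Edge inequality]\label{lem:edge}
Every edge satisfies $(1+\rho_{uv}^2)h_{uv}\le h_u+h_v$. Equivalently, $t_{uv}\ge0$.
\end{lem}

\begin{lem}[Hidden vertex inequality]\label{lem:vertex}
If $v$ is hidden and $p\sim v$, then $g_v+t_{vp}\le0$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:local}. The next lemma combines them over the whole tree.

\begin{lem}[Tree inequality]\label{lem:glue}
Let $\lambda_w\ge0$ for $w\in V^+$, and put $z_v=\sum_w\lambda_wC_{wv}^2$. Suppose that $z_v=1$ at every observed vertex and $z_v\ge1$ at every hidden vertex. Then every code satisfies
\[
h_{V^+}\le\sum_v\lambda_vh_v .
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:glue}.
\end{proof}

\subsection{Minimum Sum Rate}
\begin{thm}[Sum rate of a noisy tree]\label{thm:tree}
Let $T$ be any tree, and let the noise variances $\sigma_v^2\ge0$ be arbitrary. If the program \eqref{eq:BT} has a local minimizer $\Lambda$ with no idle sensor, then
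\[
R(D)=R_{\rm BT}(D)=R_\Lambda .
\]
\end{thm}

\begin{proof}
Let $K=(\Theta+\Lambda)^{-1}$ on the extended tree. For an observed vertex $i$ and $w\in V$,
\[
\frac{\partial R_\Lambda}{\partial\Lambda_i}=\frac{K_{ii}}2,\qquad
\frac{\partial\log D_w(\Lambda)}{\partial\Lambda_i}=-K_{ii}C_{wi}^2<0 .
\]
Increasing all $\Lambda_i$ strictly decreases every constraint function, so the Mangasarian--Fromovitz condition holds and Karush--Kuhn--Tucker multipliers exist. Since no sensor is idle, there are $\lambda_w\ge0$, $w\in V$, such that $R_\Lambda+\frac12\sum_w\lambda_w\log D_w(\Lambda)$ is stationary at $\Lambda$, and $\lambda_w>0$ only if $D_w(\Lambda)=D_w$. Put $\lambda_w=0$ on the added leaves.

Stationarity says that $z_i=1$ at every observed vertex. A hidden vertex $v$ has an added leaf $i$, and $C_{wi}=C_{wv}\rho_{vi}$ for all $w\in V$. Hence $z_v=z_i/\rho_{vi}^2>1$. Lemma \ref{lem:glue} and \eqref{eq:basic} now give \eqref{eq:goal}, and the theorem follows from Section \ref{sec:compare}.
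\end{proof}

\begin{cor}[Every sensor is needed]\label{cor:needed}
On any tree, $R(D)=R_{\rm BT}(D)$ whenever
\[
\Var(X_v|Y)<D_v<\Var(X_v|Y_{V\setminus\{v\}})\qquad\text{for all }v\in V.
\]
\end{cor}
\begin{proof}
If $v$ is idle, then $D_v(\Lambda)\ge\Var(X_v|Y_{V\setminus\{v\}})$. So no feasible $\Lambda$ has an idle sensor.
\end{proof}

\begin{cor}[Closed formula]\label{cor:closed}
Let all $\sigma_v=0$. In the original scale, define $\rho_{uv}\in(0,1)$ by $\rho_{uv}/(1-\rho_{uv}^2)=\theta_{uv}\sqrt{D_uD_v}$. Suppose that at every vertex
\begin{equation}\label{eq:cond}
\Lambda_v:=\frac1{D_v}\Big(1+\sum_{u\sim v}\frac{\rho_{uv}^2}{1-\rho_{uv}^2}\Big)-\Theta_{vv}\ge0,\qquad
\lambda_v:=1-\sum_{u\sim v}\frac{\rho_{uv}^2}{1+\rho_{uv}^2}\ge0 .
\end{equation}
Then
\begin{equation}\label{eq:closed}
R(D)=\frac12\log\frac{\det\Sigma}{\prod_vD_v}+\frac12\sum_{uv}\log\frac{1+\sqrt{1+4\theta_{uv}^2D_uD_v}}2 .
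\end{equation}
\end{cor}
\begin{proof}
By \eqref{eq:tree}, the tree covariance with variances $D_v$ and edge correlations $\rho_{uv}$ has inverse $\Theta+\Lambda$. So $D_v(\Lambda)=D_v$. The fraction in the last logarithm of \eqref{eq:closed} equals $1/(1-\rho_{uv}^2)$, so the right side of \eqref{eq:closed} is $R_\Lambda$. Substituting Lemma \ref{lem:edge} into \eqref{eq:bethe} gives $h_V\le\sum_v\lambda_vh_v$. Together with \eqref{eq:basic}, this gives \eqref{eq:goal}.
\end{proof}

\begin{rem}
The first term of \eqref{eq:closed} is the Shannon lower bound for one encoder that sees all the data. The excess over that bound is a sum of one term per edge.
\end{rem}

\section{Decentralized Estimation over Noisy Channels}\label{sec:channel}
Suppose that the sensors reach the FC through independent copies of a memoryless channel of capacity $\mathsf C\in(0,\infty)$, without feedback. Sensor $v$ maps $\bY_v$ to $m_v$ channel inputs in any way that respects its cost constraint, if there is one. The numbers $m_v$ are chosen by the designer. Let $b(D)$ be the infimum of $\frac1n\sum_vm_v$ over all schemes with distortions at most $D_v+\epsilon$, in the limit $\epsilon\to0$.

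\begin{thm}[Minimum number of channel uses]\label{thm:channel}
Under the hypotheses of Theorem \ref{thm:chain}, Theorem \ref{thm:tree} or Corollary \ref{cor:closed},
\[
b(D)=R_{\rm BT}(D)/\mathsf C .
\]
\end{thm}
\begin{proof}
Let $W_v$ be the channel output of sensor $v$. This is a code in our sense, and $I(\bY;W)\le\mathsf C\sum_vm_v$. So \eqref{eq:goal} gives the lower bound.

For the upper bound, fix a Berger--Tung code that is within $\epsilon$ of the optimal rate and distortions. Send the messages of many source blocks using capacity-approaching channel codes. The reproductions of one block take finitely many values, so the distortion caused by decoding errors vanishes with their probability.
\end{proof}

\begin{rem}
For the three kinds of channel in \cite{Hussain}, $\mathsf C$ is $\frac12\log(1+\mathrm{SNR})$ for the Gaussian channel, $(1-\xi)\log2$ for the binary erasure channel with erasure probability $\xi$, and $\log2+q\log q+(1-q)\log(1-q)$ for the binary symmetric channel with crossover probability $q$. Separation over independent links is known in general \cite{XiaoLuo}. The new part of Theorem \ref{thm:channel} is the value of the limit.
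\end{rem}

\section{Examples}\label{sec:examples}
In these examples, the coordinates have unit variance, all $\sigma_v=0$, and all $D_v$ equal a common $D\in(0,1]$.

\subsection{Branching Trees at Every Distortion}
Let $r_{uv}$ be the edge correlations of the source, and suppose that
\begin{equation}\label{eq:weak}
\sum_{u\sim v}\frac{r_{uv}^2}{1+r_{uv}^2}\le1\qquad\text{for every }v.
\end{equation}
On a tree of maximum degree $\Delta\ge2$, this holds if $(\Delta-1)r_{uv}^2\le1$ on all edges. Then \eqref{eq:closed} is valid for every $D\in(0,1]$. Indeed, $\rho_{uv}\le r_{uv}$ gives $\lambda_v\ge0$ in \eqref{eq:cond}. Differentiating $s_{uv}(1+s_{uv})=\theta_{uv}^2D^2$ gives $d\Lambda_v/dD=-\lambda_v/D^2\le0$. Since $\Lambda_v=0$ at $D=1$, we have $\Lambda_v\ge0$ throughout.

\subsection{Stationary Chains}
Every path satisfies \eqref{eq:weak}. For $\Sigma_{ij}=r^{|i-j|}$, formula \eqref{eq:closed} becomes
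\begin{equation}\label{eq:stationary}
R(D)=\frac12\log\frac1D+\frac{d-1}2\log\frac{1-r^2+\sqrt{(1-r^2)^2+4r^2D^2}}{2D}.
\end{equation}

\subsection{Dense Sensor Networks}
Place $d$ equally spaced sensors on $[0,\ell]$, in a field with covariance $e^{-|x-x'|}$. The sum rate is known to stay bounded as $d$ grows \cite{Kashyap}. Putting $r=e^{-\ell/(d-1)}$ in \eqref{eq:stationary} gives the exact limit
\[
\lim_{d\to\infty}R(D)=\frac12\log\frac1D+\frac\ell2\Big(\frac1D-1\Big).
\]

\section{Conclusion}\label{sec:conclusion}
We determined the minimum sum rate for decentralized estimation of a Gauss--Markov chain at all distortions. For general trees and noisy observations, we determined it whenever the best Berger--Tung scheme uses every sensor. In both cases, quantization, binning and separate channel coding cannot be improved upon.

Two problems are not settled here. The first is the general case of idle sensors when the tree branches or the observations are noisy. The second is the full rate region, which requires weighted sums of rates.

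\appendices

\section{Proof of Lemma \ref{lem:deficit}}\label{app:deficit}
\begin{proof}
Let $\mathbf M_s$ be an $n$-dimensional Brownian motion independent of $(\bF,Q)$. Let $\mathcal F_s$ be generated by $Q$ and the observations $u\bF+\mathbf M_u$, $u\le s$. Given $Q$, the last of these observations is a sufficient statistic for $\bF$. Hence $f(s)=\|\Ex[\bF-\mathbf M_s|\mathcal F_s]\|$. The increments of $\mathbf M$ after time $s$ are independent of $\mathcal F_s$, so $\Ex[\bF-\mathbf M_s|\mathcal F_s]$ is a martingale. Thus $f$ is nondecreasing.

Next, $\bF-\sqrt s\bZ=(1+s)\bF-\sqrt s(\sqrt s\bF+\bZ)$. By orthogonality,
\[
f(s)^2=\|\bF\|^2+s-(1+s)^2\mmse(\bF\,|\,\sqrt s\bF+\bZ,Q).
\]
Using \eqref{eq:immse},
\[
\int_0^a\frac{f(s)^2}{(1+s)^2}\,ds=\frac{a(\|\bF\|^2-1)}{1+a}+\log(1+a)-\log\EP(\sqrt a\bF+\bZ|Q).
\]
Since $\EP(\sqrt a\bF+\bZ|Q)\ge a\,\EP(\bF|Q)$, letting $a\to\infty$ completes the proof.
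\end{proof}

\section{Proof of Lemma \ref{lem:innov}}\label{app:innov}
\begin{proof}
Let $f_k$ and $b_k$ be the functions of Lemma \ref{lem:deficit} for $\bF_k$ and $\bB_k$, with the side information specified before \eqref{eq:deficits}.

\textbf{Part 1: Cutting an edge.} Take $s,s'>0$ with $ss'=\rho_k^2$. Let $\bZ\sim\mathcal N(0,I_n)$ be independent of $(\bX,W)$, and put
\[
\bO=\frac{\sqrt{s'}\,\bX_{k-1}+\sqrt s\,\bX_k}{\sqrt{1-\rho_k^2}}+\bZ .
\]
Conditioning on $\bO$ multiplies \eqref{eq:post} by a function of $x_{k-1}$, a function of $x_k$, and the factor $\exp(-\rho_kx_{k-1}^Tx_k/(1-\rho_k^2))$. The last factor cancels the edge factor. So $\bX_{[1,k-1]}$ and $\bX_{[k,d]}$ are independent given $(\bO,W)$.

Substituting for $\bZ$ and using $\sqrt{ss'}=\rho_k$, we find
\begin{equation}\label{eq:cut}
\bF_k-\sqrt s\bZ=\frac{(1+s)\bX_k}{\sqrt{1-\rho_k^2}}+\psi(\bO,W),\qquad
\bB_k-\sqrt{s'}\bZ=\frac{(1+s')\bX_{k-1}}{\sqrt{1-\rho_k^2}}+\psi'(\bO,W)
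\end{equation}
for some functions $\psi$ and $\psi'$. Given $(\bX_{k-1},W)$, observing $\sqrt s\bF_k+\bZ$ is the same as observing $\bO$. Given $(\bO,W)$, the first vector in \eqref{eq:cut} is independent of $\bX_{k-1}$. The same reasoning applies to the second vector, with $k-1$ and $k$ exchanged. Therefore
\begin{equation}\label{eq:fb}
f_k(s)=\|\Ex[\bF_k-\sqrt s\bZ|\bO,W]\|,\qquad b_k(s')=\|\Ex[\bB_k-\sqrt{s'}\bZ|\bO,W]\| .
\end{equation}

\textbf{Part 2: The case $k=l$.} We have $H_{kk}=\langle\bB_k-\sqrt{s'}\bZ,\ \bF_k-\sqrt s\bZ\rangle$. By \eqref{eq:cut}, the two vectors are independent given $(\bO,W)$, so each may be replaced by its conditional mean. The Cauchy--Schwarz inequality and \eqref{eq:fb} give $|H_{kk}|\le b_k(\rho_k^2/s)f_k(s)$. Since $b_k$ is nondecreasing,
\begin{equation}\label{eq:pointwise}
|H_{kl}|\le b_k(1/s)\,f_l(s)\qquad\text{for all }s>0
\end{equation}
holds when $k=l$.

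\textbf{Part 3: The case $k<l$.} Cut the edge $(k-1,k)$ by an observation $\bO'$ with noise $\bZ'$ and backward parameter $s'$. Cut the edge $(l-1,l)$ by an observation $\bO$ with independent noise $\bZ$ and forward parameter $s$. Here $s'$ and $s$ are arbitrary, and
\[
H_{kl}=\langle\bB_k-\sqrt{s'}\bZ',\ \bF_l-\sqrt s\bZ\rangle .
\]
Given $(\bO',\bO,W)$, the posterior factors over the blocks $[1,k-1]$, $[k,l-1]$ and $[l,d]$. The law of the first block depends only on $(\bO',W)$, and that of the last only on $(\bO,W)$. As in Part 2, \eqref{eq:cut} and \eqref{eq:fb} give $|H_{kl}|\le b_k(s')f_l(s)$. Taking $s'=1/s$ proves \eqref{eq:pointwise}.

\textbf{Part 4: Averaging.} The measure $ds/(1+s)^2$ is a probability measure on $(0,\infty)$, and it is invariant under $s\mapsto1/s$. Integrate \eqref{eq:pointwise} against it. The Cauchy--Schwarz inequality and Lemma \ref{lem:deficit} give $|H_{kl}|\le\sqrt{\beta_k\varphi_l}$.
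\end{proof}

\section{Proof of Lemma \ref{lem:segment}}\label{app:segment}
\begin{proof}
Relabel the segment as $0,\dots,m$, and restrict $C$ and $\Gamma$ to it. Put
\[
\varrho=C_{0m},\qquad P=C^{-1},\qquad G=P(\Gamma-C)P,\qquad M(A)=\sum_{i,j\in A}C_{ij}G_{ij},
\]
and let $M=M([0,m])=\tr(P(\Gamma-C))$.

\textbf{Part 1: Idle vertices.} By \eqref{eq:tree}, rows $1,\dots,m-1$ of $P$ are the corresponding rows of $\Theta$, since $\Lambda$ vanishes there. Let $A\subseteq[1,m-1]$. Then $(P\Gamma P)_A$ is the error covariance, per sample, of $(\Theta X)_A$ given $W$. The prior covariance of $(\Theta X)_A$ is $\Theta_A=P_A$. Hence $G_A\preceq0$, and
\begin{equation}\label{eq:idle}
M(A)=\tr(C_AG_A)\le0 .
\end{equation}

\textbf{Part 2: An identity.} For $1\le k,l\le m$ put
\[
p_k=C_{0,k-1}^2(1-\rho_k^2),\qquad q_l=C_{lm}^2(1-\rho_l^2).
\]
The partial sums telescope: $\sum_{k\le j}p_k=1-C_{0j}^2$ and $\sum_{l\le j}q_l=C_{jm}^2-\varrho^2$. Both totals equal $1-\varrho^2$. The first partial sum exceeds the second by $(1-C_{0j}^2)(1-C_{jm}^2)\ge0$. The quantile coupling therefore gives weights $\pi_{kl}\ge0$, supported on $k\le l$, with $\sum_l\pi_{kl}=p_k$ and $\sum_k\pi_{kl}=q_l$.

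We have $\delta_0=(CGC)_{00}=\sum_{i,j}C_{0i}C_{0j}G_{ij}$, and
\[
C_{0i}C_{0j}=C_{ij}C_{0,\min(i,j)}^2=C_{ij}\Big(1-\sum_{k\le\min(i,j)}p_k\Big).
\]
This and its mirror image give
\begin{equation}\label{eq:ends}
\delta_0=M-\sum_kp_kM([k,m]),\qquad \delta_m=M-\sum_lq_lM([0,l-1]).
\end{equation}
For $k\le l$, let $L_{kl}=\sum_{i<k}\sum_{j\ge l}C_{ij}G_{ij}$. By inclusion and exclusion,
\[
2L_{kl}=M-M([k,m])-M([0,l-1])+M([k,l-1]).
\]
Sum this against $\pi_{kl}$. Using \eqref{eq:ends}, and \eqref{eq:idle} for the last term, we obtain
\begin{equation}\label{eq:identity}
(1+\varrho^2)M-\delta_0-\delta_m\le-2\sum_{k\le l}\pi_{kl}L_{kl}.
\end{equation}

\textbf{Part 3: Bounding $L_{kl}$.} Let $e_0,\dots,e_m$ be the standard basis. The vector $C(e_{k-1}-\rho_ke_k)/(1-\rho_k^2)$ has entries $C_{i,k-1}\mathbf 1\{i<k\}$. Likewise, $C(e_l-\rho_le_{l-1})/(1-\rho_l^2)$ has entries $C_{lj}\mathbf 1\{j\ge l\}$. For $i<k\le l\le j$ we have $C_{ij}=C_{i,k-1}C_{k-1,l}C_{lj}$. Since $CGC=\Gamma-C$, it follows that
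\begin{align*}
L_{kl}&=\frac{C_{k-1,l}\,(e_{k-1}-\rho_ke_k)^T(\Gamma-C)(e_l-\rho_le_{l-1})}{(1-\rho_k^2)(1-\rho_l^2)}\\
&=\frac{C_{k-1,l}\,H_{kl}}{\sqrt{(1-\rho_k^2)(1-\rho_l^2)}}=\frac{\varrho\,H_{kl}}{\sqrt{p_kq_l}} .
\end{align*}
By Lemma \ref{lem:innov}, $2|L_{kl}|\le\varrho\,(\beta_k/p_k+\varphi_l/q_l)$. So the right side of \eqref{eq:identity} is at most $\varrho\sum_k(\beta_k+\varphi_k)$. The deficits are nonnegative and $\varrho\le(1+\varrho^2)/2$. Therefore
\begin{equation}\label{eq:almost}
M-\frac{\delta_0+\delta_m}{1+\varrho^2}\le\frac12\sum_{k=1}^m(\beta_k+\varphi_k).
\end{equation}

\textbf{Part 4: Summing the deficits.} Factoring the quadratic form $P$ in each direction along the chain gives
\[
M=\delta_0+\sum_k(\|\bF_k\|^2-1)=\delta_m+\sum_k(\|\bB_k\|^2-1).
\]
By \eqref{eq:deficits} and the Markov property of the posterior,
\[
\sum_k\varphi_k=M-\delta_0-2(h_{[0,m]}-h_0),\qquad \sum_k\beta_k=M-\delta_m-2(h_{[0,m]}-h_m).
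\]
Substitute these into \eqref{eq:almost}. The term $M$ cancels, leaving
\[
2h_{[0,m]}-h_0-h_m\le\Big(\frac1{1+\varrho^2}-\frac12\Big)(\delta_0+\delta_m),
\]
which is the claim.
\end{proof}

\section{Proofs of Lemma \ref{lem:edge} and Lemma \ref{lem:vertex}}\label{app:local}
\begin{proof}[Proof of Lemma \ref{lem:edge}]
Deleting the edge $uv$ splits the tree in two. Let $Q$ and $Q'$ be the messages on the sides of $u$ and $v$, so that $W=(Q,Q')$. Write $\bX_v=\kappa\bX_u+\bZ$, where $\bZ\sim\mathcal N(0,tI_n)$ is independent of $(\bX_u,Q)$. Then $\theta_{uv}=\kappa/t$, and $Q'$ is independent of $(\bX_u,Q)$ given $\bX_v$. Hence
\[
h(\bX_u,\bX_v|W)=h(\bX_u|Q)+h(\bZ)-I(\bX_v;Q'|Q).
\]
Put $\nu=(2\pi e)^{-2}e^{2h(\bX_u,\bX_v|W)/n}=(1-\rho_{uv}^2)e^{2h_{uv}}$. The last display gives
\[
\EP(\kappa\bX_u|Q)\,e^{-\frac2nI(\bX_v;Q'|Q)}=\frac{\kappa^2\nu}t,\qquad
\EP(\bX_v|Q)\,e^{-\frac2nI(\bX_u;Q'|Q)}=\frac{t\,\EP(\bX_u|W)\,\EP(\bX_v|W)}{\nu}.
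\]
Apply \eqref{eq:sepi} with $\bA=\kappa\bX_u$ and multiply by $\nu/t$. This gives
\[
e^{2(h_u+h_v)}\ge\nu+\theta_{uv}^2\nu^2=(1-\rho_{uv}^2)e^{2h_{uv}}+\rho_{uv}^2e^{4h_{uv}}\ge e^{2(1+\rho_{uv}^2)h_{uv}},
\]
where the last step uses convexity. Finally, $t_{uv}=\big(h_u+h_v-(1+\rho_{uv}^2)h_{uv}\big)/(1-\rho_{uv}^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vertex}]
The vector $\bZ=\Theta_{vv}\bX_v-\sum_{u\sim v}\theta_{uv}\bX_u$ has law $\mathcal N(0,\Theta_{vv}I_n)$ and is independent of $(\bX_u)_{u\ne v}$. Since $v$ is hidden, it is independent of these variables together with $W$. Apply \eqref{eq:stam} with $\bB=\bX_v$ and $Q=(\bX_p,W)$. The neighbors of $v$ are independent given $(\bX_v,W)$, so
\[
\frac1{\EP(\bX_v|\bX_p,W)}\le\Theta_{vv}-\mmse(\bZ|\bX_v,\bX_p,W)
=\Theta_{vv}-\sum_{u\sim v,\,u\ne p}\theta_{uv}^2\mmse(\bX_u|\bX_v,W).
\]
Now $\mmse(\bX_u|\bX_v,W)\ge\EP(\bX_u|\bX_v,W)=(1-\rho_{uv}^2)e^{2(h_{uv}-h_v)}$. Also $\Theta_{vv}=1+\sum_{u\sim v}s_{uv}$, by \eqref{eq:tree} and $\Lambda_v=0$. Thus
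\[
(1+s_{vp})\big(e^{-2(h_{vp}-h_p)}-1\big)+\sum_{u\sim v,\,u\ne p}s_{uv}\big(e^{2(h_{uv}-h_v)}-1\big)\le0 .
\]
Since $e^y-1\ge y$,
\[
-(1+s_{vp})(h_{vp}-h_p)+\sum_{u\sim v,\,u\ne p}s_{uv}(h_{uv}-h_v)\le0 .
\]
By \eqref{eq:tx}, the left side equals $g_v+t_{vp}$.
\end{proof}

\section{Proof of Lemma \ref{lem:glue}}\label{app:glue}
\begin{proof}
For an edge $uv$, let $a_{u\to v}=\sum\lambda_wC_{wu}^2$, summed over the vertices $w$ on the side of $u$. Then
\[
z_v=a_{v\to u}+\rho_{uv}^2a_{u\to v}\quad\text{for each }u\sim v,\qquad z_v=\lambda_v+\sum_{u\sim v}\rho_{uv}^2a_{u\to v}.
\]
Put
\[
\mu_{uv}=\rho_{uv}^2(a_{u\to v}+a_{v\to u})=\sum_w\lambda_w\min(C_{wu}^2,C_{wv}^2).
\]

\textbf{Part 1: An identity.} We claim that
\begin{equation}\label{eq:dual}
h_{V^+}-\sum_v\lambda_vh_v=\sum_v(z_v-1)g_v+\sum_{uv}(\mu_{uv}-1)t_{uv}.
\end{equation}
The formulas above give
\[
s_{uv}(z_u+z_v)=(1+2s_{uv})\mu_{uv},\qquad (1+s_{uv})\mu_{uv}-s_{uv}z_v=\rho_{uv}^2a_{u\to v}.
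\]
On the right of \eqref{eq:dual}, the coefficient of $h_{uv}$ is therefore
\[
s_{uv}(z_u+z_v-2)-(1+2s_{uv})(\mu_{uv}-1)=1 .
\]
The coefficient of $h_v$ is
\begin{align*}
-(z_v-1)\Big(1+\sum_{u\sim v}s_{uv}\Big)+\sum_{u\sim v}(1+s_{uv})(\mu_{uv}-1)
&=1-\deg v-z_v+\sum_{u\sim v}\rho_{uv}^2a_{u\to v}\\
&=1-\deg v-\lambda_v .
\end{align*}
By \eqref{eq:bethe}, these are also the coefficients on the left.

\textbf{Part 2: Subtrees.} Let $S$ be a connected subtree, and fix a vertex $w$. Send each edge of $S$ to its endpoint farther from $w$. This is a bijection onto the vertices of $S$ other than the one nearest to $w$. Hence
\begin{equation}\label{eq:subtree}
\sum_{v\in S}(z_v-1)-\sum_{uv\in S}(\mu_{uv}-1)=\sum_w\lambda_w\max_{v\in S}C_{wv}^2-1\ \ge\ \max_{v\in S}z_v-1\ \ge\ 0 .
\end{equation}

\textbf{Part 3: Level sets.} For $y\ge0$, apply \eqref{eq:subtree} to each component of the forest formed by the edges with $t_{uv}>y$. Add over the components and integrate over $y$. All $t_{uv}$ are nonnegative by Lemma \ref{lem:edge}, so the result is
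\[
\sum_{uv}(\mu_{uv}-1)t_{uv}\le\sum_v(z_v-1)\max_{p\sim v}t_{vp}.
\]
By \eqref{eq:dual},
\[
h_{V^+}-\sum_v\lambda_vh_v\le\sum_v(z_v-1)\Big(g_v+\max_{p\sim v}t_{vp}\Big).
\]
The terms at observed vertices vanish. The terms at hidden vertices are nonpositive by Lemma \ref{lem:vertex}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Tavass}
M.~Tavassolipour, S.~A. Motahari, and M.-T. Manzuri Shalmani, ``Learning of tree-structured Gaussian graphical models on distributed data under communication constraints,'' \textit{IEEE Trans. Signal Process.}, vol. 67, no. 1, 2019.

\bibitem{Chow}
C.~Chow and C.~Liu, ``Approximating discrete probability distributions with dependence trees,'' \textit{IEEE Trans. Inf. Theory}, vol. 14, no. 3, 1968.

\bibitem{Hussain}
A.~Hussain, ``Decentralized learning of tree-structured Gaussian graphical models from noisy data,'' arXiv:2109.10642, 2021.

\bibitem{Nikolakakis}
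K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate, ``Optimal rates for learning hidden tree structures,'' arXiv:1909.09596, 2019.

\bibitem{WangGao}
Y.~Wang, M.~Gao, W.~M. Tai, B.~Aragam, and A.~Bhattacharyya, ``Optimal estimation of Gaussian (poly)trees,'' arXiv:2402.06380, 2024.

\bibitem{Berger}
T.~Berger, ``Multiterminal source coding,'' in \textit{The Information Theory Approach to Communications}, G.~Longo, Ed. Springer, 1978.

\bibitem{Tung}
S.-Y. Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, 1978.

\bibitem{Oohama97}
Y.~Oohama, ``Gaussian multiterminal source coding,'' \textit{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.

\bibitem{WTV}
A.~B. Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.

\bibitem{WCW}
J.~Wang, J.~Chen, and X.~Wu, ``On the sum rate of Gaussian multiterminal source coding: New proofs and results,'' \textit{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.

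\bibitem{Courtade}
T.~A. Courtade, ``A strong entropy power inequality,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, no. 4, 2018.

\bibitem{Oohama05}
Y.~Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 7, 2005.

\bibitem{PTR}
V.~Prabhakaran, D.~Tse, and K.~Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{TVW}
S.~Tavildar, P.~Viswanath, and A.~B. Wagner, ``The Gaussian many-help-one distributed source coding problem,'' \textit{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.

\bibitem{YZX}
Y.~Yang, Y.~Zhang, and Z.~Xiong, ``A new sufficient condition for sum-rate tightness in quadratic Gaussian multiterminal source coding,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.

\bibitem{Oohama14}
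Y.~Oohama, ``Indirect and direct Gaussian distributed source coding problems,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 12, 2014.

\bibitem{BW}
O.~Bilgen and A.~B. Wagner, ``Gaussian multiterminal source-coding with Markovity: An efficiently-computable outer bound,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{WA}
A.~B. Wagner and V.~Anantharam, ``An improved outer bound for multiterminal source coding,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.

\bibitem{Stam}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \textit{Information and Control}, vol. 2, no. 2, 1959.

\bibitem{DCT}
A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic inequalities,'' \textit{IEEE Trans. Inf. Theory}, vol. 37, no. 6, 1991.

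\bibitem{Verdu}
S.~Verd\'u, ``Mismatched estimation and relative entropy,'' \textit{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.

\bibitem{XiaoLuo}
J.-J. Xiao and Z.-Q. Luo, ``Multiterminal source--channel communication over an orthogonal multiple-access channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 53, no. 9, 2007.

\bibitem{Kashyap}
A.~Kashyap, L.~A. Lastras-Monta\~no, C.~Xia, and Z.~Liu, ``Distributed source coding in dense sensor networks,'' in \textit{Proc. Data Compression Conference}, 2005.

\end{thebibliography}
\end{document}
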